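# How Valid Must an Occupancy Be? An Integral Test for Optimal Offline RL with Inexact Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginalized importance sampling with an augmented Lagrangian attains the optimal $1/\sqrt N$ rate in offline reinforcement learning (RL). Its analysis needs the *learned* occupancy to be only roughly valid, but assumes that the weight class contains an *exactly* valid optimal one. We determine how far this assumption can be weakened. Let $\eta(u)$ be the log-error of the occupancy that is exceeded on mass at most $u$. With a realizable optimal value function, the rate $1/\sqrt N$ is attainable if and only if $\int_{A/\sqrt N}^1\eta(u)\,du/u$ stays bounded for some constant $A$. Thus the weights may have relative error $N^{-1/4}$ in $L_2$, or $1/\log N$ uniformly, and no more. The test follows from a formula for the minimax rate of every error profile whose finite values are bounded. The formula is tight up to one logarithm, and up to constants when the integral is bounded. The lower bound holds for all algorithms, even with a known data distribution. The upper bound is attained by a new Lagrangian in which the weights are rescaled in response to the multiplier.

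## 1 Introduction

Offline RL seeks a good policy from a fixed dataset, which usually covers only part of the environment. Marginalized importance sampling (MIS) searches for a weight $w$ that turns the data distribution $\mu$ into an occupancy $d_w=w\mu$, and then deploys the induced policy $\pi_w$. The weight is *valid* if $d_w$ equals the true occupancy $d^{\pi_w}$.

Rashidinejad et al. (2022) identified validity as the key to this approach. Their algorithm CORAL penalizes $\mathbb E_{d^{\pi_w}}[(d_w/d^{\pi_w}-1)^2]$ through the augmented Lagrangian method (ALM) and achieves suboptimality $O(1/\sqrt N)$. The proof uses this penalty only to show that $d_{\hat w}\ge d^{\pi_{\hat w}}/2$ outside a set of mass $O(1/\sqrt N)$. The optimal weight, however, must lie in the function class exactly.

The rate cannot be improved, but the assumption might be. A standard perturbation argument charges the $L_1$ approximation error of the weight class at first order, so it tolerates only an error of $N^{-1/2}$. Between this and a constant factor lies a wide range. We locate the boundary.

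### 1.1 Contributions and results

We describe the error of a weight by a *validity profile* $\eta$: the quantity $|\log(d_w/d^{\pi_w})|$ may exceed $\eta(u)$ only on mass $u$. Uniform bounds, moment bounds and bounds that hold on most states all give profiles.

**Contextual bandits.** Here a weight can be normalized state by state, and bounded errors cost nothing in rate (Proposition 1).

**MDPs.** Errors at different scales now compound. To each error size we attach an explicit exponent $p(\eta)\ge1$.

**Theorem (informal).** *Up to a logarithmic factor, the minimax suboptimality is the solution $\varepsilon$ of*
$$\int_\varepsilon^1 p(\eta(u))\frac{du}{u}=\min\Big\{\frac12\log N,\ \int_{1/N}^1\frac{1}{p(\eta(u))}\frac{du}{u}\Big\}.$$

Theorems 1 and 2 give the formal statements. The logarithmic factor disappears near the optimal rate, which yields an exact criterion (Corollaries 1 and 2).

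**Theorem (informal).**

*(I) The rate $1/\sqrt N$ is attainable if and only if $\int_{A/\sqrt N}^1\eta(u)\,du/u=O(1)$ for some constant $A$.*

*(II) If the ALM penalty of the weights is at most $\chi$, the minimax suboptimality is of order $\chi+1/\sqrt N$.*

In (II), the first-order argument would give $\sqrt\chi$. On the negative side, constant-factor validity on most states is far from sufficient: already at discount $0.64$ it yields the rate $N^{-1/8}$ (Section 4.5).

## 2 Background

**Markov decision process.** We consider finite MDPs with rewards in $[0,1]$, transition kernel $P$, initial distribution $\rho$ and discount $\gamma$. Put $H=1/(1-\gamma)$. Let $d^\pi$ be the normalized discounted occupancy, $J(\pi)=\mathbb E_{d^\pi}[r]$, and $J^\star=(1-\gamma)\mathbb E_\rho[V^\star]$. Write $e_v=r+\gamma Pv-v$ and $A^\star=e_{V^\star}\le0$. For every policy $\pi$ and state function $f$,
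$$\mathbb E_{d^\pi}[f(s)-\gamma f(s')]=(1-\gamma)\mathbb E_\rho[f],\qquad J^\star-J(\pi)=\mathbb E_{d^\pi}[-A^\star].\tag{1}$$

**Offline reinforcement learning.** The learner receives $N$ i.i.d. transitions $(s_i,a_i,r_i,s_i')$ with $(s_i,a_i)\sim\mu$, and $N$ initial states $s_i^0\sim\rho$. It knows $\mu(a|s)$.

**Marginalized importance sampling.** For $w\ge0$, put $d_w(s,a)=w(s,a)\mu(s,a)$ and $d_w(s)=\sum_ad_w(s,a)$. Let $\pi_w(a|s)\propto w(s,a)\mu(a|s)$, uniform if the normalizer vanishes. Then $d_w(s,a)=d_w(s)\pi_w(a|s)$. Define $h_w(s)=d_w(s)/d^{\pi_w}(s)$, with $0/0=1$.

**Definition 1 (Validity profile).** *A profile is a nonincreasing function $\eta:(0,1]\to[0,\infty]$. The mass of a set of states is the sum of $\max\{d_w(s),d^{\pi_w}(s)\}$ over it. The weight $w$ is $\eta$-valid if, for every $u$, the set $\{|\log h_w|>\eta(u)\}$ has mass at most $u$.*

A profile has *cap* $\bar\eta\ge1$ if its finite values are at most $\bar\eta$. We write $\delta=\sup\{u:\eta(u)=\infty\}$, with $\sup\emptyset=0$, and assume $\delta<1$. The set $\{|\log h_w|>\bar\eta\}$ then has mass at most $\delta$.

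**Problem class.** The learner is given $\eta$ and classes $\mathcal W,\mathcal V$, each of size at most $2^k$, where $k\ge1$ is an integer. They satisfy:

- $0\le w\le B$ on $\mathcal W$, where $B\ge1$, and $0\le v\le H$ on $\mathcal V$;
- $V^\star\in\mathcal V$, and some $w^\circ\in\mathcal W$ has $J(\pi_{w^\circ})=J^\star$;
- every $w\in\mathcal W$ is $\eta$-valid.

Granting validity for every candidate strengthens the lower bound. Proposition 2 removes it for all candidates but $w^\circ$. Let $\mathcal R(\eta)$ be the minimax value of $\mathbb E[J^\star-J(\hat\pi)]$ over these problems, with no restriction on the number of states. The effective sample size is $n=N/(Bk)\ge1$.

**Notation.** The positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\gamma$ and $\bar\eta$.

## 3 Contextual bandits

When $\gamma=0$ and $\mu(s)=\rho(s)$, the ratio $h_w(s)=\sum_aw(s,a)\mu(a|s)$ is known. This gives an elementary baseline, which includes multi-armed bandits.

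**Proposition 1 (Bounded errors are harmless in bandits).** *In contextual bandits, expected suboptimality $\lesssim\delta+n^{-1/2}$ is attainable for every capped profile.*

*Proof.* Replace $w$ by $\tilde w=w/h_w$ where $h_w\ge e^{-\bar\eta}$, and by $1$ elsewhere. Then $\mathbb E_\mu[\tilde wr]=J(\pi_{\tilde w})$, and both $\tilde w$ and $\mathbb E_\mu[\tilde w^2]$ are at most $Be^{\bar\eta}$. The modification costs $w^\circ$ at most $\delta$. Maximize the empirical mean of $\tilde wr$ and apply Bernstein's inequality. ∎

## 4 Markov decision processes

From now on $\gamma\in(0,1)$, and $h_w$ is unobservable.

### 4.1 The rate of a profile

For $K,\theta>1$, the generalized Kantorovich constant (Fan, 1966; Furuta, 1998) is the following maximum over random variables $X$ with values in $[1,K]$:
$$M(K,\theta)=\max_{X}\frac{\mathbb E X^\theta}{(\mathbb EX)^\theta}=\frac{K^\theta-K}{(\theta-1)(K-1)}\left(\frac{(\theta-1)(K^\theta-1)}{\theta(K^\theta-K)}\right)^{\theta}.$$
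For $0<\eta<\infty$, let $\theta(\eta)$ solve $\gamma M(e^{2\eta},\theta)=1$, and put $p(\eta)=\theta(\eta)/(\theta(\eta)-1)$. Set $p(0)=1$ and $p(\infty)=\infty$. Lemma 5 shows that $p$ is well defined and nondecreasing, with $p(\eta)-1\asymp\eta$ on $[0,\bar\eta]$.

For a capped profile, let $u_0=\max\{\delta,1/n\}$. Define $t$, $\varepsilon\in[u_0,1]$ and $D$ by
$$\log\frac1t=\min\Big\{\frac{\log n}2,\int_{u_0}^1\frac{du}{u\,p(\eta(u))}\Big\},\qquad\int_\varepsilon^1p(\eta(u))\frac{du}u=\log\frac1t,\qquad D=\int_{u_0}^1\eta(u)\frac{du}u.\tag{2}$$
Since $1\le p(\eta)\le1+C\eta$, the number $\varepsilon$ exists and
$$\max\{u_0,n^{-1/2}\}\le t\le\varepsilon\le e^{CD}\max\{u_0,n^{-1/2}\},\qquad D\le\bar\eta\log n.\tag{3}$$

### 4.2 Performance lower bound

**Theorem 1 (Lower bound).** *For every capped profile and $B\ge2e^{\bar\eta}$,*
$$\mathcal R(\eta)\gtrsim\varepsilon.$$
*This holds with two actions and with $\mu$ and $\rho$ known. If $\delta=0$, the hard instances also satisfy $d^\pi\le2e^{\bar\eta}B\mu$ for every policy $\pi$.*

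The proof is in Appendix B. Each state has a hidden type that determines both its successor and its weight error. The data therefore display one Markov chain while the policy runs another.

Two candidate value functions agree at the start and then differ by about $\pm t$. The negative difference is the only evidence that separates them. Weight errors push this evidence onto a negligible mass, which gives the first equation in (2). The positive difference causes the suboptimality. Weight errors keep its mass large as it grows, which gives the second.

### 4.3 A rescaled Lagrangian and its performance upper bound

The Lagrangian $(1-\gamma)\mathbb E_\rho[v]+\mathbb E_\mu[we_v]$ lets the multiplier $v$ exploit a validity error at first order. We allow the maximizing player to respond. It declares a reference value $\bar v$, and its weight is multiplied by a function $g$ of $v-\bar v$. A quadratic term controls the added variance.

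> **Algorithm 1: Offline RL with a rescaled Lagrangian**
>
> 1. **Inputs:** data, classes $\mathcal W,\mathcal V$, a function $g:[-1,1]\to(0,\infty)$, and $\tau>0$.
> 2. With $g_i=g\big((v(s_i)-\bar v(s_i))/H\big)$, find a maximizer $(\hat w,\hat v)$ of
> $$\max_{w\in\mathcal W,\,\bar v\in\mathcal V}\ \min_{v\in\mathcal V}\ \hat L(w,\bar v,v):=\frac{1-\gamma}N\sum_iv(s_i^0)+\frac1N\sum_iw(s_i,a_i)\Big[g_i\big(r_i+\gamma v(s_i')-v(s_i)\big)-\frac{H\tau}2g_i^2\Big].$$
> 3. **Return:** $\hat\pi=\pi_{\hat w}$.

Appendix C.1 constructs $g$ and $\tau$ from $(\eta,\gamma,n)$ by a one-dimensional minimization.

**Theorem 2 (Suboptimality of Algorithm 1).** *For every capped profile and $\iota>0$, with probability at least $1-e^{-\iota}$,*
$$J^\star-J(\hat\pi)\lesssim(1+\iota)(1+D)\varepsilon.$$
*Consequently $\mathcal R(\eta)\lesssim(1+D)\varepsilon$.*

As in CORAL, auxiliary function classes can screen out invalid candidates. Let $S_w=\{s:h_w(s)<e^{-\bar\eta}/2\}$, and let $\psi_w$ be the value function of $\pi_w$ for the reward $\mathbf 1_{S_w}$.

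**Proposition 2 (Arbitrary competing weights).** *Suppose that only $w^\circ$ is assumed $\eta$-valid. Let a finite nonempty class $\mathcal U\subset[0,H]^{\mathcal S}$ contain $\psi_w$ whenever $d^{\pi_w}(S_w)>\delta$. Let a finite class $\mathcal Z\subset[0,1]^{\mathcal S}$ contain $\mathbf 1\{\psi\ge\gamma P^{\pi_{w^\circ}}\psi\}$ for each $\psi\in\mathcal U$. After a screening step, the bound of Theorem 2 holds with probability $1-2e^{-\iota}$, with the additional term $CB\sqrt{(\log(2|\mathcal W||\mathcal U||\mathcal Z|)+\iota)/N}$.*

### 4.4 When the optimal rate survives

The next result covers all profiles, capped or not. Both corollaries are proved in Appendix D.

**Corollary 1 (Integral test).** *Fix $\gamma$ and $B\ge6$, and let $\eta_n$ be any sequence of profiles with $n\to\infty$. Then $\mathcal R(\eta_n)=O(n^{-1/2})$ if and only if there is a constant $A$ such that, for all large $n$,*
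$$\int_{A/\sqrt n}^1\eta_n(u)\frac{du}u\le A.$$

**Corollary 2 (Moment conditions).** *Fix $m\ge1$, and let $B\ge6$ and $0\le\chi<1$. Replace $\eta$-validity by $d_w\ll d^{\pi_w}$ and $\mathbb E_{d^{\pi_w}}|h_w-1|^m\le\chi$. The minimax suboptimality is of order $\chi+n^{-1/2}$, with constants depending on $\gamma$ and $m$.*

| Error of the weights | The rate $n^{-1/2}$ is attainable exactly when |
|---|---|
| $L_m$ norm of $h_w-1$ at most $\eta_0$ | $\eta_0=O(n^{-1/(2m)})$ |
| $\eta(u)=\eta_0\log(1/u)$ | $\eta_0=O(\log^{-2}n)$ |
| $\eta(u)=\eta_0\sqrt{\log(1/u)}$ | $\eta_0=O(\log^{-3/2}n)$ |
| $\eta(u)=\eta_0$ | $\eta_0=O(1/\log n)$ |

### 4.5 Example: Quadratic penalty vs. constant-factor validity

**Quadratic penalty.** If the ALM penalty of the weights is $O(n^{-1/2})$, Corollary 2 with $m=2$ gives the optimal rate. No larger order does.

**Constant factor on most states.** Let $\eta$ equal $\eta_0$ above $\delta$ and $\infty$ below, and put $p=p(\eta_0)$. Then
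$$\varepsilon=\max\big\{n^{-1/(2p)},\ n^{-1/p^2},\ \delta^{1/p^2}\big\}.$$
Take $h_w\in[1/2,2]$ outside mass $\delta=n^{-1/2}$. This is a two-sided version of the property that CORAL's analysis establishes for its output. The rate is $n^{-1/(2p^2)}$, up to a logarithm. Since $M(4,2)=25/16$, the discount $\gamma=0.64$ gives $p=2$ and the rate $n^{-1/8}$. The exponent tends to zero as $\gamma\to1$. In bandits the same profile permits $n^{-1/2}$.

## 5 Discussion

Validity plays two roles in MIS. It transfers a guarantee from $d_{\hat w}$ to the deployed policy, and for this a constant factor suffices. It also allows the correct value function to be identified, and for this the errors must be summable across scales.

Some questions remain. Our bounds differ by the factor $1+D=O(\log n)$, and we have not optimized their dependence on $\gamma$. Formula (2) needs a cap, although Corollary 1 does not. Algorithm 1 uses the profile, and we make no claim about the cost of solving its saddle-point problem.

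## A Related work

### A.1 Realizable and inexact weights

Rashidinejad et al. (2022), Ozdaglar et al. (2022) and Zhu et al. (2023) obtain $1/\sqrt N$ rates with a realizable weight and auxiliary function classes. Zhan et al. (2022) and Chen and Jiang (2022) use regularization or a gap instead. Their treatments of misspecification add the approximation error to the statistical error. Proposition 2 adapts the auxiliary classes of model-free CORAL.

The closest positive result is due to van der Laan and Kallus (2025). For policy evaluation with a convex class satisfying an interpolation inequality, they show that value realizability makes the effect of ratio error higher order. Our results concern policy optimization with unstructured classes, and determine that order from both sides. Van der Laan and Kallus (2026) post-process estimated ratios to reduce their Bellman imbalance.

### A.2 Lower bounds and techniques

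Foster et al. (2022) show that value realizability and one-sided coverage do not suffice. Jia et al. (2024) explain this through the dynamics of aggregated states. We borrow from these works the device of hiding types among many states. Liu et al. (2026) prove a lower bound under completeness and partial coverage, and Amortila et al. (2023) study misspecified values.

Building test functions from pairs of candidate values goes back to Xie and Jiang (2021). Proving an inequality for a process through a special function and a pointwise inequality is the method of Burkholder (1984).

## B Proof of Theorem 1

### B.1 Two random walks

Let $\ell_*=\bar\eta+\log8$. Put $\omega(\ell)=0$ for $\ell<\ell_*$, and $\omega(\ell)=\min\{\bar\eta,\eta(e^{\ell_*-\ell})\}$ otherwise.

**One step at level $\ell$.** Suppose $\omega=\omega(\ell)>0$, and write $\theta=\theta(\omega)$ and $p=p(\omega)$. Lemma 5 gives points $\xi_1<1<\xi_2=e^{2\omega}\xi_1$ and a law $\alpha$ on $\{1,2\}$ with $\mathbb E_\alpha\xi=1$ and $\gamma\mathbb E_\alpha\xi^\theta=1$. Define:

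| Walk | True law $\lambda_j$ | Observed law $\tilde\lambda_j$ | Multiplier $Z_j$ | Exponent $\kappa$ |
|---|---|---|---|---|
| positive | $\alpha_j\xi_j$ | $\alpha_j$ | $\xi_j^\theta$ | $1/p$ |
| negative | $\alpha_j$ | $\alpha_j\xi_j$ | $\xi_j^{\theta-1}$ | $p$ |

If $\omega=0$, take both laws uniform, $Z=1/\gamma$ and $\kappa=1$. In all cases, by Lemma 5,
$$\gamma\mathbb E_{\tilde\lambda}Z=1,\qquad\gamma\mathbb E_\lambda Z^\kappa=1,\qquad Z\le C,\qquad c\le\kappa\le C.\tag{4}$$
Moreover $\tilde\lambda_j\propto h_j\lambda_j$ for numbers $\{h_1,h_2\}=\{e^{-\omega},e^\omega\}$.

**The walks.** Start at $x_0=c_0t$ and $m_0=0$, where $c_0$ is a small constant. At time $i$, use the step of level $\ell_i=\max_{i'\le i}m_{i'}$. The walk *exits* with probability $x_i$. Otherwise it draws $j\sim\lambda$ and moves to
$$x_{i+1}=\frac{x_iZ_j}{1-x_i},\qquad m_{i+1}=m_i+\kappa(\ell_i)\log\frac{x_{i+1}}{x_i}.$$
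It stops at the first time $T$ at which $\ell_T\ge\ell^\pm$ or $T=T_{\max}$. Here
$$\ell^+=\ell_*+\log\frac1\varepsilon,\qquad \ell^-=\begin{cases}0&\text{if }t=n^{-1/2},\\ \ell_*+\log(1/u_0)&\text{otherwise.}\end{cases}$$
Let $T_\ell$ be the first time the level is at least $\ell$. Paths on which a stopping time does not occur contribute zero to the expectations below.

**Lemma 1 (Growth of the walks).** *For small $c_0$ and large $T_{\max}$, with constants independent of $c_0$:*

*(I) $x_i\le Cc_0$ at all times;*

*(II) $\mathbb E\gamma^{T_\ell}\le2e^{-\ell}$ for every $\ell$;*

*(III) the positive walk has $\mathbb E[\gamma^Tx_T]\gtrsim c_0\varepsilon$.*

The proof is in Appendix B.5.

### B.2 The instances

There are $k$ root states, and $\rho$ is uniform on them. The two actions at a root lead to two disjoint *arms*. For $b\in\{1,2\}^k$, arm $b_i$ of root $i$ is *good* and the other is *bad*.

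An arm consists of the history trees of the two walks, each entered with probability $1/2$. Every tree node is a *cell* of states. A cell with label $x$ has $\Delta=\beta x$ in the positive tree and $\Delta=-\beta x$ in the negative tree, for a small constant $\beta\le1/4$. Rewards are Bernoulli, with mean $1/2$ unless stated otherwise. Away from the roots, actions do not affect transitions. Let $S$ be a large even integer.

**Internal cells.** A cell has states $0,\dots,S$. State $0$ and $S_1=\lfloor\tilde\lambda_1S\rfloor$ other states have type 1, and the rest have type 2. Put $\nu(s)=\tilde\lambda_2/(S-S_1)$ for $s\ge1$, and give state $0$ the remaining probability, which is $O(1/S)$. Type $j$ then has $\nu$-probability $\tilde\lambda_j$.

On entering the cell, a state $s$ of type $j$ is chosen with probability $\nu(s)\lambda_j/\tilde\lambda_j$. It moves to child $j$ with probability $1-x$. Otherwise it moves to one of two absorbing states $\oplus,\ominus$ private to the cell, which pay $1$ and $0$. Their probabilities are $x(1\pm y_j)/2$, where
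$$y_j=0\ \text{ in a bad arm},\qquad y_j=\frac{2\Delta(\gamma Z_j-1)}{\gamma Hx}\ \text{ in a good arm}.$$
By (4), $\mathbb E_{\tilde\lambda}y=0$ and $|y_j|\le C\beta$. Since $|\gamma\mathbb E_\lambda Z-1|\le e^{2\omega}-1$, also $|\mathbb E_\lambda y|\le C\beta\omega$. Choose $\beta$ so that
$$|y_j|\le1,\qquad|\log(1\pm\mathbb E_\lambda y)|\le\omega.\tag{5}$$

**Leaves.** A leaf has states $1,\dots,S$, entered uniformly. They lead to an absorbing sink of the arm.

- In a good arm, both actions have mean reward $1/2-\Delta$.
- In a negative leaf of a bad arm, both have mean $1/2$.
- In a positive leaf of a bad arm, a preferred action has mean $1/2$ and the other has mean $1/2-2\Delta$. Each action is preferred in half of the states.

Finally, permute the names $1,\dots,S$ uniformly and independently in each cell.

**Values.** Let $v_b$ equal $H/2-\Delta$ on cells of good arms, $H$ on each $\oplus$, $0$ on each $\ominus$, and $H/2$ elsewhere. At an internal state of a good arm,
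$$\frac12+\gamma\Big[(1-x)\Big(\frac H2-\frac{\Delta Z_j}{1-x}\Big)+\frac{x(1+y_j)H}2\Big]=\frac H2-\Delta.$$
The other optimality equations are immediate; at a root, the two values of $\Delta$ cancel. Hence $V^\star=v_b$. The only suboptimal actions are the non-preferred ones in positive leaves of bad arms, where $A^\star=-2\Delta$. Take $\mathcal V=\{v_b\}$, which does not depend on the permutations.

### B.3 Data distribution and validity

For a state in an arm, let $d(s)$ be its occupancy when that arm is bad and is selected. Making the arm good changes only the occupancies of $\oplus$ and $\ominus$, by the factors $1\pm\mathbb E_\lambda y$.

Define $\bar d(s)=h_jd(s)$ on internal states of type $j$, and $\bar d(s)=d(s)$ on other arm states. There is one exception: if $\ell^->0$ and $\delta>1/n$, set $\bar d=0$ on negative leaves, and call them *hidden*. Split $\bar d(s)$ equally between the actions, and give each root-action pair $(1-\gamma)/k$.

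Within an internal cell, $\bar d$ is proportional to $\nu$. It therefore depends on neither $b$ nor the permutations, and its total is at most $2e^{\bar\eta}$. Let $\mu=\bar d/B$, with the remaining probability on an unreachable absorbing state. The coverage claim for $\delta=0$ follows.

Let $w_{b'}$ equal $B$ on the root actions and arms selected by $b'$, and $0$ elsewhere. Take $\mathcal W=\{w_{b'}\}$. In instance $b$, the policy $\pi_{w_b}$ is optimal.

We check that each $w_{b'}$ is $\eta$-valid in each instance. By construction and (5), a cell of level $\ell$ and its absorbing states have $|\log h_w|\le\omega(\ell)$, apart from hidden leaves. Roots and sinks have no error. A finite error above $\eta(u)$ thus occurs only after the walk reaches level $\ell_*+\log(1/u)$. By Lemma 1(II), such states have mass at most $2e^{\bar\eta-\ell_*}u=u/4$.

Hidden leaves have mass at most $2e^{-\ell^-}+\gamma^{T_{\max}}\le\delta/2$. They count only if $\eta(u)<\infty$, which forces $u\ge\delta$. This proves validity.

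### B.4 Indistinguishability and suboptimality

First consider *cell-level* data, in which each state of a cell is replaced by the name of that cell. Sampled types have law $\tilde\lambda$ and $\mathbb E_{\tilde\lambda}y=0$, so internal cells look the same in good and bad arms. So do positive leaves, where each action has average reward $1/2-\Delta$.

Only rewards in negative leaves differ, and hidden leaves are never sampled as source states. If the leaves are not hidden, the negative walk has $\mathbb E[\gamma^Tx_T^2]\lesssim c_0^2/n$. This is immediate when $\ell^-=0$, and otherwise follows from Lemma 1 and $u_0=1/n$. For $b,b'$ differing in one coordinate, the cell-level datasets therefore have KL divergence
$$\lesssim\frac N{Bk}\cdot\frac{c_0^2}n=c_0^2.$$

Generate the full data by sampling from the unpermuted instance and then applying the permutations. As $S\to\infty$, with probability tending to one, no state of a cell appears twice and no state $0$ appears. On this event, the observed names in each cell are uniformly random distinct names. The full data are thus within total variation $o(1)$ of a fixed randomized function of the cell-level data.

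Choose $c_0$ small and $S$ large. By Pinsker's inequality, neighboring values of $b$ give data laws within total variation $1/2$. For uniform $b$, every learner therefore has
$$\mathbb E\,\hat\pi(\text{bad arm}\mid\text{root }i)\ge1/4\quad\text{for each }i.$$

Now condition on $b$, both the unpermuted and observed samples, and the learner's randomness. In a positive leaf of a bad arm, at most $2N$ names have been seen. If $S\ge8N$, each unseen state prefers either action with probability at least $1/4$. So $\hat\pi$ takes the wrong action with conditional probability at least $1/8$, averaged over the leaf. By (1) and Lemma 1(III),
$$\mathbb E[J^\star-J(\hat\pi)]\ge\frac14\cdot\frac{(1-\gamma)\gamma}2\cdot\frac18\cdot2\beta\,\mathbb E[\gamma^Tx_T]\gtrsim\varepsilon.\qquad∎$$

### B.5 Proof of Lemma 1

The exponent $\kappa$ changes only when $m_i$ reaches a new maximum. Summing between these times gives
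$$\log\frac{x_i}{x_0}=\sum_{i'<i}\frac{\ell_{i'+1}-\ell_{i'}}{\kappa(\ell_{i'})}-\frac{\ell_i-m_i}{\kappa(\ell_i)}.$$
While earlier labels are at most $1/2$, level increments are at most $C$, by (4). Since $1/\kappa$ is monotone and bounded, the sum is within $C$ of $\int_0^{\ell_i}d\ell/\kappa(\ell)$.

By (2), this integral up to a nonzero stopping level $\ell^\pm$ equals $\ell_*+\log(1/t)$. Induction now gives $x_i\le Cc_0\le1/2$, which is (I). It also gives $x_T\gtrsim c_0$ when the positive walk reaches $\ell^+$, since then $m_T=\ell_T$.

Write $Y=e^m$, with primes for the next step. By (4) and Jensen's inequality,
$$\gamma(1-x)\mathbb E_\lambda Y'=Y(1-x)^{1-\kappa}\in[Y(1-C_1x),\,Y(1+C_1x)],$$
$$\gamma(1-x)\mathbb E_\lambda[Y'x']\ge\gamma^{-1/\kappa}Yx\ge(1+c_1)Yx.$$
Put $A=C_1/c_1$, and take $c_0$ so small that $Ax_i\le1/2$. Set $Y=0$ after an exit. Then $\gamma^iY_i(1-Ax_i)$ is a nonnegative supermartingale, and optional stopping gives (II).

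Likewise $\gamma^iY_i(1+Ax_i)$ is a submartingale. For the positive walk this gives
$$1\le Ce^{\ell^+}\big(\mathbb E\gamma^{T_{\ell^+}}+\gamma^{T_{\max}}\big).$$
Taking $T_{\max}$ large proves (III). ∎

## C Proofs of the upper bounds

### C.1 Construction of $g$ and $\tau$

Set $\eta=\infty$ on $(0,u_0)$. This preserves validity and changes none of $t,\varepsilon,D$. Put $\ell_0=\log(1/u_0)$ and $\sigma=1/(1+D)$. In this appendix, define for $\ell\ge0$
$$\omega(\ell)=\inf\{y\in(0,\bar\eta]:\eta(ye^{-\ell}/\bar\eta)\le y\},\qquad\inf\emptyset=\bar\eta.$$
This function is positive and nondecreasing, and equals $\bar\eta$ for $\ell\ge\ell_0$. Let
$$\vartheta(\ell)=1+\frac{\theta(\omega(\ell))-1}{1+\sigma},\qquad I_+(\ell)=\int_0^\ell\frac1{\vartheta},\qquad I_-(\ell)=\int_0^\ell\frac1{\vartheta-1}.$$
By Lemma 5, $\vartheta$ is nonincreasing, $\vartheta\ge1+c$ and $\vartheta\omega\le C$. In particular $I_\pm$ are convex.

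Assign each $z>0$ a *level* $\ell$. It is $0$ if $|\log z|\le\bar\eta$, and otherwise solves
$$\log z=\bar\eta+I_+(\ell)\qquad\text{or}\qquad\log z=-\bar\eta-I_-(\ell).$$
Put $\phi(z)=te^\ell$. This function is continuous, diverges at $0$ and is superlinear at infinity. Define
$$\Phi(x)=\min_{z>0}\{zx+\phi(z)\},$$
and let $z(x)$ be a minimizer, with level $\ell$. Take $\xi_1,\xi_2$ from Lemma 5(I) for the parameters $(e^{2\omega(\ell)},\vartheta(\ell))$. With a small constant $c_2$, set
$$g(x)=\begin{cases}z(x)\sqrt{\xi_1\xi_2}&x\le0,\\ z(x)/\sqrt{\xi_1\xi_2}&x>0,\end{cases}\qquad\qquad\tau=\frac{c_2\sigma}{nt}.$$
Note that $|\log(g(x)/z(x))|\le\omega(\ell)$.

### C.2 Proof of Theorem 2

We use three lemmas, proved in the next subsections. Let $\Gamma=(1+D)t$.

**Lemma 2 (Tolerance).** *(I) If $w$ is $\eta$-valid and $\ell\le\ell_0$, the set $\{|\log h_w|>\omega(\ell)\}$ has mass at most $\omega(\ell)e^{-\ell}$.*

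*(II) We have $\int_0^{\ell_0}\omega\lesssim1+D$, $\ I_+(\ell_0)\le\log(t/u_0)+C$, and $I_-(\log(1/\varepsilon))\le\log(\varepsilon/t)+C$.*

**Lemma 3 (Pointwise inequality).** *Let $x,y\in[-1,1]$.*

*(I) If $\ell'\ge0$ and $|\log h|\le\omega(\ell')$, then*
$$h\,g(x)(x-\gamma y)+c\sigma\phi(z(x))\le\Phi(x)-\gamma\Phi(y)+Cte^{\ell'}.$$

*(II) We have $t/\varepsilon\lesssim g(x)\lesssim t/u_0$, $\ g(x)^2\lesssim nt\,\phi(z(x))$, $\ |\Phi(x)|\lesssim t/u_0$, and $\Phi(x)\le x+t$.*

**Lemma 4 (Rescaled flow inequality).** *For small $c_2$, we have $\tau g\le1/4$. Moreover, for every $\eta$-valid $w$ and every $\Delta:\mathcal S\to[-1,1]$,*
$$\mathbb E_{d_w}\big[g(\Delta(s))\big(\Delta(s)-\gamma\Delta(s')\big)+\tau g(\Delta(s))^2\big]\le(1-\gamma)\mathbb E_\rho\Delta+C\Gamma.$$

Fix $(w,\bar v,v)$, and write $g$ for $g((v-\bar v)/H)$. Consider
$$X=w\big[g\,(r+\gamma v(s')-v(s))/H-\tau g^2/2\big].$$
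We have $|X|\le\frac98wg$. With $\beta=\tau/(4B)$, it follows that $|\beta X|\le1$ and $\beta\mathbb EX^2\le\frac\tau2\mathbb E_{d_w}[g^2]$. The inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives $\mathbb Ee^{\pm\beta(X-\mathbb EX)}\le e^{\beta^2\mathbb EX^2}$.

Apply Chernoff's bound to $X$, Hoeffding's inequality to the initial states, and a union bound. Use $1/(\tau n)\asymp\Gamma$ and $n^{-1/2}\le t$. With probability $1-e^{-\iota}$, for all triples,
$$L-H\tau\mathbb E_{d_w}[g^2]-C(1+\iota)\Gamma\le\hat L\le L+C(1+\iota)\Gamma,\qquad L:=(1-\gamma)\mathbb E_\rho v+\mathbb E_{d_w}[g\,e_v].\tag{6}$$

Take $(w,\bar v)=(w^\circ,V^\star)$ and $\Delta=(v-V^\star)/H$. Then $e_v=A^\star-H(\Delta-\gamma P\Delta)$. The advantage vanishes on the support of $d^{\pi_{w^\circ}}$, whose complement has $d_{w^\circ}$-measure at most $u_0$. Hence $\mathbb E_{d_{w^\circ}}[gA^\star]\ge-Ct$. Lemma 4 and (6) give
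$$\min_v\hat L(w^\circ,V^\star,v)\ge J^\star-C(1+\iota)\Gamma.$$
For the maximizer, choose $v=V^\star$ in (6):
$$\min_v\hat L(\hat w,\hat v,v)\le J^\star+\mathbb E_{d_{\hat w}}[gA^\star]+C(1+\iota)\Gamma.$$
Since $g\gtrsim t/\varepsilon$ and $A^\star\le0$, comparing the two yields
$$\mathbb E_{d_{\hat w}}[-A^\star]\lesssim(1+\iota)(1+D)\varepsilon.\tag{7}$$
So far only the validity of $w^\circ$ has been used. Finally, (1) and the validity of $\hat w$ give
$$J^\star-J(\hat\pi)\le e^{\bar\eta}\,\mathbb E_{d_{\hat w}}[-A^\star]+H\delta,$$
and $\delta\le\varepsilon$. The algorithm does not depend on $\iota$, so integrating the tail bounds the expectation. ∎

### C.3 Proof of Lemma 2

If $\omega(\ell)<\bar\eta$, then for $y\in(\omega(\ell),\bar\eta]$ the set $\{|\log h_w|>y\}$ has mass at most $ye^{-\ell}/\bar\eta$. Let $y\downarrow\omega(\ell)$. If $\omega(\ell)=\bar\eta$, the mass is at most $u_0\le e^{-\ell}$. This proves (I).

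For (II), $\omega(\ell)>y$ implies $\eta(e^{-\ell-\log(\bar\eta/y)})>y$. Hence, for $\ell_1\le\ell_0$, Lebesgue measure on $[0,\ell_1]$ satisfies
$$|\{\omega(\ell)>y\}|\le|\{\eta(e^{-\ell})>y\}|+\log(\bar\eta/y).$$
Integrate against $dF(y)$, where $F$ is continuous and nondecreasing with $0\le F(y)\le Cy$. Since $\int_0^{\bar\eta}\log(\bar\eta/y)\,dF=\int_0^{\bar\eta}F(y)\,dy/y\le C$, we get
$$\int_0^{\ell_1}F(\omega(\ell))\,d\ell\le\int_0^{\ell_1}F(\eta(e^{-\ell}))\,d\ell+C.$$
The choice $F(y)=y$ gives the first claim. The integrands of $I_+$ and $I_-$ exceed $1-1/p(\omega)$ and $p(\omega)-1$, respectively, by at most $C\sigma\omega$. This excess has bounded integral. The choices $F=1-1/p$ and $F=p-1$, together with (2), give the other two claims. ∎

### C.4 Proof of Lemma 3

Write $z=z(x)$, let $\ell$ be its level, and put $\vartheta=\vartheta(\ell)$. Suppose $\ell>0$. Convexity of $I_\pm$ gives
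$$\phi(z')\le\phi(z)(z'/z)^{\vartheta}\ \text{ if }z,z'\ge e^{\bar\eta},\qquad\phi(z')\le\phi(z)(z'/z)^{1-\vartheta}\ \text{ if }z,z'\le e^{-\bar\eta}.\tag{8}$$
These majorants touch $\phi$ at $z$, so $z$ remains a local minimizer when $\phi$ is replaced by them. Therefore
$$zx=-\vartheta\phi(z)\ \text{ if }z>e^{\bar\eta},\qquad zx=(\vartheta-1)\phi(z)\ \text{ if }z<e^{-\bar\eta}.\tag{9}$$

**Part (I).** Put $\xi=hg(x)/z$. Since $\Phi(y)\le\xi zy+\phi(\xi z)$,
$$hg(x)(x-\gamma y)-\Phi(x)+\gamma\Phi(y)\le E:=(\xi-1)zx-\phi(z)+\gamma\phi(\xi z).$$

*Case $\ell>\ell'$.* Here $|\log h|\le\omega(\ell)$. Lemma 5(II) gives $M(e^{2\omega(\ell)},\vartheta)\le\gamma^{-1/(1+\sigma)}$. By Lemma 5(I) and $\vartheta\omega\le C$,
$$G(\zeta):=1+\vartheta(\zeta-1)-\gamma\zeta^\vartheta\ge\zeta^\vartheta\big(\gamma^{1/(1+\sigma)}-\gamma\big)\ge c\sigma\qquad\text{for }\zeta\in[\xi_1,\xi_2].$$
Because $|\log\xi|\le2\bar\eta$, the point $\xi z$ is either covered by (8) or satisfies $\phi(\xi z)=t$. Using (9):

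- If $x<0$, then $\xi\in[\xi_1,\xi_2]$ and $E\le t-\phi(z)G(\xi)$.
- If $x>0$, then $1/\xi\in[\xi_1,\xi_2]$ and $E\le t-\phi(z)\,\xi\,G(1/\xi)$.

In both cases $E\le t-c\sigma\phi(z)$.

*Case $\ell\le\ell'$.* Put $\omega'=\omega(\ell')$, so that $|\log\xi|\le2\omega'$. Beyond $\ell'$, both $I_\pm$ have slope at least $c\omega'$. Hence $\phi(z')\le Cte^{\ell'}$ whenever $|\log(z'/z)|\le2\omega'$.

Comparing the minimizer $z$ with $ze^{\pm2\omega'}$ gives $(1-e^{-2\omega'})z|x|\le Cte^{\ell'}$. Also $|\xi-1|\le e^{2\bar\eta}(1-e^{-2\omega'})$. Thus $E+\phi(z)\le Cte^{\ell'}$, which proves (I).

**Part (II).** Taking $z=1$ in the definition gives $\Phi(x)\le x+t$. Recall that $g(x)\asymp z$. If $\ell=0$, then $z\asymp1$, and the bounds on $g$ follow from (3).

Suppose $z>e^{\bar\eta}$. By (9), $\phi(z)\le z$, so $\ell-I_+(\ell)\le\log(1/t)+C$. The left side has slope at least $c$. At $\ell_0$ it is at least $\log(1/t)-C$, by Lemma 2. Hence $\ell\le\ell_0+C$ and $1\le z\lesssim t/u_0$. Since $2I_+(\ell)-\ell$ is convex,
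$$z^2\lesssim e^\ell e^{2I_+(\ell)-\ell}\lesssim e^\ell\max\{1,t^2/u_0\}\le nt\,\phi(z).$$

Suppose $z<e^{-\bar\eta}$. The upper bounds follow from $z\le1$. If $\ell\le\log(1/\varepsilon)$, Lemma 2 gives $z\asymp e^{-I_-(\ell)}\gtrsim t/\varepsilon$. Otherwise (9) gives $z\gtrsim\phi(z)\ge t/\varepsilon$.

Finally, $-z\le\Phi(x)\le2$ gives the bound on $|\Phi|$. ∎

### C.5 Proof of Lemma 4

By Lemma 3(II), a small $c_2$ ensures both $\tau g\le1/4$ and $\tau e^{\bar\eta}g(x)^2\le c\sigma\phi(z(x))$.

Call $s$ *regular* if $|\log h_w(s)|\le\bar\eta$. For such a state, let $j(s)\le\lceil\ell_0\rceil$ be the least nonnegative integer with $|\log h_w(s)|\le\omega(j(s))$. With $x=\Delta(s)$ and $y=\Delta(s')$, Lemma 3(I) gives
$$h_w(s)\big[g(x)(x-\gamma y)+\tau g(x)^2\big]\le\Phi(x)-\gamma\Phi(y)+Cte^{j(s)}.$$
Integrate over regular states under $d^{\pi_w}$. By Lemma 2,
$$\mathbb E_{d^{\pi_w}}[e^{j(s)};\ s\text{ regular}]\le1+\sum_{0\le j<\ell_0}e^{j+1}\omega(j)e^{-j}\lesssim1+D.$$
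The other states have mass at most $u_0$. On them, both the bracket and $\Phi(x)-\gamma\Phi(y)$ have absolute value $\lesssim t/u_0$, so including them changes each side by at most $Ct$. By (1), the $\Phi$ terms then integrate to $(1-\gamma)\mathbb E_\rho\Phi(\Delta)\le(1-\gamma)\mathbb E_\rho\Delta+t$. ∎

### C.6 Proof of Proposition 2

Define
$$F(w,\psi,\zeta)=e^{\bar\eta}\mathbb E_{d_w}[\zeta(s)(\psi(s)-\gamma\psi(s'))]-(1-\gamma)\mathbb E_\rho\psi.$$
By Hoeffding's inequality, with probability $1-e^{-\iota}$ its empirical version $\hat F$ has uniform error at most a known number $\epsilon_{\rm stat}$, of the order of the stated additional term. Keep $w$ if
$$\min_{\psi\in\mathcal U}\max_{\zeta\in\mathcal Z}\hat F(w,\psi,\zeta)\ge-H\delta-\epsilon_{\rm stat}.$$

For $w^\circ$, the assumed indicator selects the positive part of $\psi-\gamma P^{\pi_{w^\circ}}\psi$. Validity and (1) give $F\ge-H\delta$, so $w^\circ$ is kept.

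If $d^{\pi_w}(S_w)>\delta$, then $\psi_w\in\mathcal U$ and $\max_\zeta F(w,\psi_w,\zeta)\le-d^{\pi_w}(S_w)/2$. Every kept weight therefore has $d^{\pi_w}(S_w)\le2H\delta+4\epsilon_{\rm stat}$.

Run Algorithm 1 on the kept weights. Since (6) is uniform over $\mathcal W$, bound (7) still holds. Conclude with
$$J^\star-J(\hat\pi)\le2e^{\bar\eta}\,\mathbb E_{d_{\hat w}}[-A^\star]+H\,d^{\hat\pi}(S_{\hat w}).\qquad∎$$

## D Proofs of the corollaries

### D.1 Proof of Corollary 1

Suppose the integral is at most $A$. Monotonicity gives $\eta_n(eA/\sqrt n)\le A$. Enlarge the profile to $\infty$ below $eA/\sqrt n$. It then has cap $\max\{A,1\}$ and $D\le A$. Theorem 2 and (3) give $\mathcal R(\eta_n)=O(n^{-1/2})$.

Conversely, apply Theorem 1 to the smaller profile $\min\{\eta_n,1\}$. Its rate must satisfy $\varepsilon\le A_0/\sqrt n$ for some $A_0\ge1$. By (2) and Lemma 5(III),
$$\int_{A_0/\sqrt n}^1\min\{\eta_n,1\}\frac{du}u\le C\int_\varepsilon^1(p-1)\frac{du}u=C\log\frac\varepsilon t\le C\log A_0=:A_1.$$
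Monotonicity forces $\eta_n(u)<1$ for $u>e^{A_1}A_0/\sqrt n$. The condition thus holds with $A=e^{A_1}A_0$. ∎

### D.2 Proof of Corollary 2

For $0<y\le1$, the inequality $|\log h|>y$ implies $\max\{1,h\}\le(2|h-1|/y)^m$. The weights are therefore valid for the profile equal to $2(\chi/u)^{1/m}$ when $u\ge2^m\chi$, and to $\infty$ below. This profile has cap $1$ and $D\le m$, so Theorem 2 and (3) give the upper bound. If $2^m\chi\ge1$, that bound is trivial.

For the lower bound, apply Theorem 1 to the profile equal to $0$ for $u\ge\chi$ and to $\infty$ below. Its rate is $\max\{\chi,n^{-1/2}\}$. Its hard instances have $h_w\in\{0,1\}$, with $h_w=0$ on mass at most $\chi$, so they satisfy the moment condition. ∎

## E Auxiliary results

The first two parts below are classical. We include a proof for completeness.

**Lemma 5 (Kantorovich constant).** *Let $K,\theta>1$ and $M=M(K,\theta)$.*

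*(I) There are $\xi_1<1<\xi_2=K\xi_1$ such that $\xi^\theta\le M(1+\theta(\xi-1))$ on $[\xi_1,\xi_2]$, with equality at both endpoints. In particular, the mean-one law on $\{\xi_1,\xi_2\}$ has $\mathbb E\xi^\theta=M$.*

*(II) The ratio $\log M(K,\theta)/(\theta-1)$ is positive, nondecreasing in $\theta$, and at most $\log K$.*

*(III) The function $p$ is well defined, continuous and nondecreasing on $[0,\infty)$. For $\eta\le\bar\eta$, we have $c\eta\le1-1/p(\eta)\le p(\eta)-1\le C\eta$.*

*Proof.* Let $f$ be the chord of $x^\theta$ over $[1,K]$. Then $\mathbb EX^\theta\le f(\mathbb EX)$, with equality when $X\in\{1,K\}$. So $M=\max_{x\in[1,K]}f(x)/x^\theta$.

This ratio equals $1$ at the endpoints and exceeds $1$ between them. At a maximizer $x_*$, the line $f$ is therefore tangent to $Mx^\theta$:
$$f(x)=Mx_*^\theta\big(1+\theta(x/x_*-1)\big).$$
Substituting $\xi=x/x_*$ proves (I). Solving for $x_*$ gives the closed form in Section 4.1.

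The function $\log M(K,\cdot)$ is a supremum of convex functions that vanish at $\theta=1$. Also $X/\mathbb EX\le K$ gives $M\le K^{\theta-1}$. This proves (II).

It follows that $M$ increases strictly from $1$ to $\infty$ in $\theta$. It is also jointly continuous and nondecreasing in $K$. This gives existence, continuity and monotonicity of $p$ for $\eta>0$.

Finally, take $K=e^{2\eta}$ and $\theta=\theta(\eta)$. Using $X$ uniform on $\{1,K\}$ for the left inequality,
$$\frac12\Big(\frac{2K}{1+K}\Big)^\theta\le\frac1\gamma\le K^{\theta-1}.$$
Thus $1-1/p=1/\theta\ge c\eta$ and $p-1=1/(\theta-1)\le2\eta/\log(1/\gamma)$. The last bound also gives continuity at $0$. ∎
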